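# Proximal Difference-in-Differences beyond the Additive Scale: Two Proxies and Finitely Many Bridges Support Exactly Six Analytic Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal difference-in-differences recovers the long-term control mean of a trial from external controls by assuming that untreated trends are parallel given a latent confounder. This assumption is additive, whereas binary and count endpoints are usually modeled on a log, logit or probit scale. We determine how far the method extends. Let trends be parallel on the scale of an increasing real-analytic link $g$, and put $V=1/g'$. Allow an unrestricted confounder, two complete proxies, and any finite list of bridge-existence conditions. In the original design, the control mean is identified if and only if $V$ is constant. If the outcome proxy is also conditionally independent of the outcomes, it is identified if and only if $V$ is a polynomial of degree at most one. If, in addition, the second proxy is recorded in the trial, the threshold is degree two. Up to affine changes, this leaves six links, which include logit and exclude probit. For all six we construct a doubly robust estimator. We also compute the worst-case identification error that no choice of bridges can remove.

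## 1 Introduction

### 1.1 Background

When the control arm of a randomized controlled trial (RCT) crosses over to treatment, its long-term untreated outcome is lost. An external control (EC) cohort can supply the missing trend, but it may differ from the trial in both latent composition and outcome level.

Park et al. [13] handle both differences. They assume *conditional parallel trends given latent factors* (CPTL) and adjust for the latent factor $U$ with two proxies, $W$ and $Z$. Their design has two attractive features: $W$ may be directly associated with the outcomes, and $Z$ is needed only in the EC.

CPTL says that trial participation adds the same amount to the conditional mean in both periods. For a rate or a probability, it is often more plausible that participation multiplies the mean or the odds. With an observed confounder, such a change of scale causes no identification problem. We show that with a latent confounder, the log scale costs the first feature of the design and the logit scale costs both. The probit scale is out of reach of finitely many bridge functions even after both are given up.

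### 1.2 Related Work and Limitations

**Nonlinear Difference-in-Differences.** Parallel trends depends on the outcome scale [14]. Wooldridge [15] imposes it through a link function, given observed covariates. Ahn and Kasahara [1] and Ishimaru [9] allow latent heterogeneity, but replace parallel trends with conditional independence restrictions on a longer panel.

**Proximal Causal Inference.** Bridge functions identify averages of latent conditional means [5, 11]. Xu et al. [16] treat additive and multiplicative scales when comparing trials, under structural regression models. Our target averages a nonlinear function of three latent means whose dependence on $U$ is unrestricted.

**Latent Effect Heterogeneity.** The closest work is that of Mazaheri et al. [10]. For a categorical confounder, they identify all moments of the conditional treatment effect by iterating a bridge equation. They also show that this needs more than the usual proxy conditions. Deaner [6] studies such heterogeneity through the spectral method of Hu and Schennach [8]. We use the recursion of [10] for two upper bounds. These works do not determine which targets are identified by finitely many bridges.

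### 1.3 Contributions

- First, we classify the analytic links for which finitely many bridge conditions identify the control mean, in each of three designs (Section 3).
- Second, for each admissible link we identify the mean from at most three linear bridge equations and derive a doubly robust estimator (Sections 3 and 4).
- Third, in the first two designs we show that the irreducible worst-case error equals an explicit uniform approximation error (Section 5).
- Finally, for any inadmissible link and any prescribed finite list of bridges, we construct two models that have all those bridges, the same observed law, and different control means (Section 5). This is the main lower bound, and it uses a continuous confounder.

## 2 Statistical Framework

### 2.1 Problem Statement

Let $S=1$ denote the RCT control arm and $S=0$ the EC. Let $Y_{\rm pre}$ and $Y_0$ be the real-valued untreated outcomes in the trial and extension periods. We observe $(W,Z,Y_{\rm pre},Y_0)$ in the EC. In the RCT we observe $(W,Y_{\rm pre})$ and possibly $Z$. The target is
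$$\tau=E[Y_0\mid S=1].$$

A *model* is a joint law of $(S,U,W,Z,Y_{\rm pre},Y_0)$, with no restriction on the state spaces of $U,W,Z$. Baseline covariates are covered by appending them to each of $U$, $W$ and $Z$. Write
$$a=E[Y_{\rm pre}\mid U,S=1],\qquad b=E[Y_{\rm pre}\mid U,S=0],\qquad c=E[Y_0\mid U,S=0].$$
Let $\theta=(a,b,c)$ and $\omega=P(S=1\mid U)/P(S=0\mid U)$.

### 2.2 Conditional Parallel Trend on a Link Scale

A *link* is a real-analytic function $g$ on an open interval $I$ with $g'>0$. Put $V=1/g'$ and
$$\Phi(a,b,c)=g^{-1}\{g(a)-g(b)+g(c)\}.$$
The domain $\Omega\subset I^3$ of $\Phi$ is open. It is connected because its image under $(g,g,g)$ is convex. Fix a compact box $B\subset\Omega$. All boxes in this paper have nonempty interior.

**Assumption 2.1 (CPTL on the scale $g$).** Almost surely, $\theta\in B$ and $E[Y_0\mid U,S=1]=\Phi(\theta)$.

Thus $\tau=E[\Phi(\theta)\mid S=1]$. For $g(x)=x$, this is the restriction that CPTL and latent ignorability impose in [13].

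**Assumption 2.2 (Proxies).** $W\perp S\mid U$ and $(W,Y_{\rm pre},Y_0)\perp Z\mid U,S$.

**Assumption 2.3 (Overlap and completeness).** The functions $\omega$, $1/\omega$ and $E[Y_{\rm pre}^2+Y_0^2\mid U,S]$ are bounded. A square-integrable $v(U)$ is zero if $E[v(U)\mid W]=0$, or if $E[v(U)\mid Z,S=s]=0$ for either value of $s$.

These imply the proxy, positivity and latent completeness conditions of [13]. Our impossibility results therefore hold under those conditions too. The next assumption is not made in [13].

**Assumption 2.4 (No direct proxy–outcome association).** $W\perp(Y_{\rm pre},Y_0)\mid U,S$.

We compare three designs.

| Design | Assumptions | $Z$ recorded in |
|---|---|---|
| I | 2.1–2.3 | EC only |
| II | 2.1–2.4 | EC only |
| III | 2.1–2.4 | EC and RCT |

**Definition 2.5 (Bridge conditions).** Let $\varphi$ be continuous on $B\times(0,\infty)$. A model *has bridges for* $\varphi$ if there are square-integrable $h,q^0,q^1$ such that
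$$E[h(W)\mid U]=E[q^s(Z)\mid U,S=s]=\varphi(\theta,\omega),\qquad s=0,1.$$

The two bridge functions of [13] correspond to $\varphi=c-b$ and $\varphi=\omega$. We let the analyst assume bridges for any finite family $\mathcal F$, which may include $\Phi$ itself.

**Definition 2.6 (Identification error).** Consider pairs of models that satisfy the assumptions of design $j$, have bridges for every $\varphi\in\mathcal F$, and have the same observed law. Let $\rho_j(\mathcal F)$ be half the supremum of $|\tau-\tau'|$ over these pairs. The link is *admissible* in design $j$ if $\rho_j(\mathcal F)=0$ for some finite $\mathcal F$.

By the triangle inequality, every estimator has worst-case mean absolute error at least $\rho_j(\mathcal F)$, at every sample size.

## 3 Nonparametric Proximal Identification

**Theorem 3.1 (Classification).** *A link is admissible in Design I, II or III if and only if $V$ is a polynomial of degree at most $0$, $1$ or $2$, respectively.*

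Sorting $V$ by its roots gives six cases, up to affine changes of the outcome and of $g$, and restriction of $I$. They are the canonical links of Morris's six exponential families with quadratic variance function [12].

| $V(x)$ | $g(x)$ | Family | Admissible in |
|---|---|---|---|
| $1$ | $x$ | Normal | I, II, III |
| $x$ | $\log x$ | Poisson | II, III |
| $x(1-x)$ | $\log\{x/(1-x)\}$ | Binomial | III |
| $x(1+x)$ | $\log\{x/(1+x)\}$ | Negative binomial | III |
| $x^2$ | $-1/x$ | Gamma | III |
| $1+x^2$ | $\arctan x$ | Hyperbolic secant | III |

The outcomes need not follow these families. For the probit link, $V'=-g$ is unbounded on $(0,1)$. For the complementary log-log link, $V(x)=-(1-x)\log(1-x)$. Neither link is admissible in any of the three designs.

The degree of $V$ enters through the following lemma. It is a form of the classical fact that Riccati equations generate linear fractional maps.

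**Lemma 3.2.** *On any box in $\Omega$, the function $\Phi$ is affine, affine in $a$, or rational if and only if $V$ is a polynomial of degree at most $0$, $1$ or $2$, respectively. If $V(x)=v_0+v_1x+v_2x^2$, then*
$$\Phi=a+\frac{(c-b)V(a)}{D},\qquad D=V(b)-v_2(a-b)(c-b),\tag{1}$$
*and $D$ has no zero in $\Omega$.*

For the rest of this section and the next, let $V(x)=v_0+v_1x+v_2x^2$.

**Definition 3.3 (Bridge equations).** For $h=(h_1,h_2,h_3)$, put
$$L=Y_{\rm pre}h_1(W)+(v_0+v_1Y_{\rm pre})h_2(W),\qquad M=h_1(W)-v_2Y_{\rm pre}h_2(W),$$
$$\delta_1=1-M,\qquad \delta_2=h_3(W)-M,\qquad \delta_3=Y_0h_3(W)-L.$$
The bridge equations are
$$E[\delta_1\mid Z,S=1]=0,\qquad E[\delta_2\mid Z,S=0]=E[\delta_3\mid Z,S=0]=0.\tag{2}$$

Given $U$, the means of $L$ and $M$ are the numerator and denominator of a linear fractional map. The two EC equations force this map to send $b$ to $c$. The RCT equation sets its denominator to one at $a$, which makes the target linear in $h$.

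**Theorem 3.4.** *Suppose $V$ has degree at most two and Assumptions 2.1–2.4 hold. Every square-integrable solution of (2) satisfies*
$$\tau=E[L\mid S=1].$$
*A solution exists if the model has bridges for*
$$H_1=1+v_2a(c-b)/D,\qquad H_2=(c-b)/D,\qquad H_3=V(b)/D.$$
*If $v_2=0$, one may take $h_1=h_3=1$, and $Z$ is not needed in the RCT.*

## 4 Proximal Doubly Robust Estimation

For $q=(q_1,q_2,q_3)$, define
$$\psi(h,q)=S\{L+q_1(Z)\delta_1\}+(1-S)\{q_2(Z)\delta_2+q_3(Z)\delta_3\}.$$
This is affine in the values $h_j(W)$. Denote their coefficients by $\partial_j\psi(q)$. The weighting equations are
$$E[\partial_j\psi(q)\mid W]=0,\qquad j=1,2,3.\tag{3}$$
Given $n$ independent observations, let $\hat\tau=E_n[\psi(\hat h,\hat q)]/E_n[S]$, with $\hat h,\hat q$ cross-fitted over a fixed number of equal folds [4].

**Theorem 4.1.** *Suppose the conditions of Theorem 3.4 hold and $h$ solves (2).*

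1. *Equation (3) has a solution if the model has bridges for $Q_1=\Phi$, $Q_2=-c\,\omega V(a)/D$ and $Q_3=\omega V(a)/D$.*
2. *For square-integrable $h^*,q^*$, we have $E[\psi(h^*,q^*)]=\tau P(S=1)$ if either $h^*$ solves (2) or $q^*$ solves (3).*
3. *Let $q$ solve (3), and let $h,q,\hat h,\hat q$ be uniformly bounded. Suppose both estimators are $L_2$-consistent and $\|\hat h-h\|\,\|\hat q-q\|=o_P(n^{-1/2})$. Then $\sqrt n(\hat\tau-\tau)$ is asymptotically normal, with mean zero and variance $E[\{\psi(h,q)-S\tau\}^2]/P(S=1)^2$.*

When $v_2=0$ and we fix $h_1=h_3=1$, the functions $q_1,q_2$ drop out and only $j=2$ is needed in (3). For $V=1$, we then recover the doubly robust estimator of [13].

## 5 Lower Bounds

Define two uniform approximation errors over $B$:
$$\Delta_{\rm I}=\min_{\ell\text{ affine}}\ \max_{\theta}|\Phi(\theta)-\ell(\theta)|,\qquad \Delta_{\rm II}=\max_{b,c}\ \min_{\beta_0,\beta_1}\ \max_a|\Phi(a,b,c)-\beta_0-\beta_1a|.$$

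**Theorem 5.1 (Sharp identification error).** *For every link, with $\mathcal F$ ranging over finite families:*

1. *$\rho_{\rm I}(\mathcal F)\ge\Delta_{\rm I}$, with equality whenever $\omega\in\mathcal F$. This remains true if $Z$ is also recorded in the RCT.*
2. *$\inf_{\mathcal F}\rho_{\rm II}(\mathcal F)=\Delta_{\rm II}$.*
3. *$\inf_{\mathcal F}\rho_{\rm III}(\mathcal F)=0$.*

In Design I, therefore, no method has smaller worst-case bias than replacing $\Phi$ by its best affine approximation. The supremum in our construction is approached with weak proxies. The failure of identification, however, is typical.

**Theorem 5.2 (Generic failure in Design I).** *Suppose $V$ is not constant. Let $U$ have $k\ge2$ levels, and let $W$ and $Z$ each have finitely many levels, at least $k$. Let the outcomes take two values that strictly bracket the coordinates of $B$ and the range $\Phi(B)$. For Lebesgue-almost every such model in Design I, the observationally equivalent models give a nondegenerate interval of values of $\tau$. This holds even if $Z$ is recorded in the RCT.*

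The next theorem shows that the infimum in Theorem 5.1(3) is not attained outside the six links.

**Theorem 5.3 (No finite list of bridges suffices).** *Fix any finite family $\mathcal F$.*

1. *If $V$ is not a polynomial of degree at most two, there are two Design III models with bridges for $\mathcal F$, the same observed law, and different values of $\tau$.*
2. *If $V$ has degree two, there is such a pair in Design II with $U=(b,c)$, so that distinct latent states have distinct EC outcome laws.*

*In both cases, $U$ has a positive continuous density on a box and is independent of $S$. The outcomes take two values, and the bridges for $\mathcal F$ are bounded and unique.*

One might expect the spectral method [6, 8] to recover the law of $\theta$ here. The models in Theorem 5.3 have three conditionally independent measurements, two of them complete, yet their laws of $\theta$ differ. Completeness alone therefore does not justify that conclusion.

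*Proof of Theorem 3.1.* By Lemma 3.2, $\Delta_{\rm I}=0$ exactly when $V$ is constant, and $\Delta_{\rm II}=0$ exactly when $V$ has degree at most one. Theorem 5.1 then settles Design I and gives necessity in Design II. Theorem 5.3(1) gives necessity in Design III. Theorem 3.4 gives sufficiency in Designs II and III. ∎

## 6 Numerical Example

Let $W$ and $Z$ be fair binary variables that agree with probability $0.9$ and are jointly independent of $S$. Let the outcomes be binary and depend only on $(W,S)$. The mean of $Y_{\rm pre}$ in the RCT and the mean of $Y_0$ in the EC are both $0.3$ at each level of $W$. The mean of $Y_{\rm pre}$ in the EC is $0.1$ or $0.5$, according to $W$.

Both $U=W$ and $U=Z$ satisfy Assumptions 2.2 and 2.3. They give the following values of $\tau$ from the same observed law.

| Confounder | Values of $b$ | Identity | Log | Logit |
|---|---|---|---|---|
| $U=W$ | 0.10, 0.50 | 0.300 | 0.540 | 0.389 |
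| $U=Z$ | 0.14, 0.46 | 0.300 | 0.419 | 0.354 |

The ambiguity in Design I can thus be substantial with accurate proxies.

## 7 Discussions

The outcome scale should be chosen before the proxies are collected. A multiplicative drift calls for a proxy $W$ with no residual association with the outcomes, which is doubtful when $W$ is a baseline value of the same score. A drift in the odds also calls for recording $Z$ in the trial.

The obstruction for probit concerns exact identification. By Theorem 5.1(3), longer lists of bridges make the error arbitrarily small. Its proof also shows that every link is identified in Design III if $U$ is known to have finitely many levels. We make no efficiency claim for $\hat\tau$, and we do not treat non-analytic links or more than two proxies.

## References

1. Y. Ahn and H. Kasahara. Event-study designs for discrete outcomes with latent transition heterogeneity. arXiv:2603.07914, 2026.
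2. T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
3. O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
4. V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.
5. Y. Cui, H. Pu, X. Shi, W. Miao and E. Tchetgen Tchetgen. Semiparametric proximal causal inference. *Journal of the American Statistical Association*, 2024.
6. B. Deaner. Controlling for latent confounding with triple proxies. arXiv:2204.13815, 2023.
7. M. Henry, Y. Kitamura and B. Salanié. Partial identification of finite mixtures in econometric models. *Quantitative Economics*, 2014.
8. Y. Hu and S. M. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 2008.
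9. S. Ishimaru. Estimating treatment effects in panel data without parallel trends. arXiv:2601.08281, 2026.
10. B. Mazaheri, C. Squires and C. Uhler. Synthetic potential outcomes and causal mixture identifiability. arXiv:2405.19225, 2024.
11. W. Miao, Z. Geng and E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.
12. C. N. Morris. Natural exponential families with quadratic variance functions. *Annals of Statistics*, 1982.
13. S. Park, S. Yang, I. Lipkovich, W. Ye and M. Shan. Proximal difference-in-differences for causal learning under confounding and outcome drift. arXiv:2611.10310, 2026.
14. J. Roth and P. H. C. Sant'Anna. When is parallel trends sensitive to functional form? *Econometrica*, 2023.
15. J. M. Wooldridge. Simple approaches to nonlinear difference-in-differences with panel data. *Econometrics Journal*, 2023.
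16. D. A. Xu et al. Regression-based proximal reconciliation of conflicting trials with unmeasured effect modifiers. arXiv:2608.04202, 2026.

## Appendix A Notation

Write $\mu(f)=\int f\,d\mu$. Under Assumptions 2.2 and 2.4, $W$, $Z$ and the outcome pair are mutually independent given $(U,S)$.

An affine change of the outcome preserves the degree of $V$. It scales $\Delta_{\rm I}$, $\Delta_{\rm II}$ and differences in $\tau$ by a common factor. In the constructions, we may therefore assume $B\subset(1/4,3/4)^3$ and $\Phi(B)\subset(0,1)$, and use binary outcomes. The unobserved RCT outcome is always drawn as Bernoulli$(\Phi(\theta))$ given $U$, independently of everything else.

If $U$ has finitely many levels, completeness says that the proxy probability matrices have full rank in $U$. In that case bridges exist for every $\varphi$.

## Appendix B Proof of Lemma 3.2

Let $V$ have degree at most two, and fix $a,b$. The function $y(c)=\Phi(a,b,c)$ solves $y'=V(y)/V(c)$ with $y(b)=a$. Let $\tilde y$ be the expression for $\Phi$ in (1), which is defined near $c=b$. Direct calculation gives
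$$\tilde y'=V(a)V(b)/D^2,\qquad V(\tilde y)=V(a)V(b)V(c)/D^2.$$
Hence $\tilde y$ solves the same initial value problem. It follows that $D(\Phi-a)=(c-b)V(a)$ near $c=b$, and throughout $\Omega$ by analyticity. If $D=0$, this identity gives $c=b$, and then $D=V(b)>0$, a contradiction. This proves (1) and the three "if" statements.

For the converses, note that
$$\Phi(a,b,b)=a,\qquad \Phi_c(a,b,b)=V(a)/V(b).\tag{4}$$
Analytic identities on a box extend to $\Omega$. By (4), an affine $\Phi$ forces $V'=0$, and a $\Phi$ that is affine in $a$ forces $V''=0$.

Suppose $\Phi$ is rational on a box. Then $Q\Phi=P$ on $\Omega$ for polynomials $P$ and $Q\ne0$. For a dense set of $(b,c)$, neither $Q(\cdot,b,c)$ nor $Q(\cdot,c,b)$ is the zero polynomial. For these pairs, $\Phi(\cdot,b,c)$ near $b$ and $\Phi(\cdot,c,b)$ near $c$ are mutually inverse rational maps.

Degrees multiply under composition, so both maps are linear fractional. Therefore $2\Phi_a\Phi_{aaa}=3\Phi_{aa}^2$ at $(b,b,c)$, and by continuity this holds for all $b,c\in I$. Differentiating in $c$ at $c=b$ and using (4) gives $V'''(b)=0$. ∎

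## Appendix C Proof of Theorem 3.4

Put $\bar h_j=E[h_j(W)\mid U]$, which is the same in both cohorts. By conditional independence, completeness and overlap, (2) is equivalent to
$$\bar h_1-v_2a\bar h_2=1,\qquad \bar h_1-v_2b\bar h_2=\bar h_3,\qquad b\bar h_1+(v_0+v_1b)\bar h_2=c\bar h_3.$$
Eliminating $\bar h_1$ and $\bar h_3$ gives
$$\{v_0+v_1b+v_2(ab+bc-ac)\}\,\bar h_2=c-b.$$
The expression in braces is $D\ne0$. Thus (2) holds exactly when $\bar h_j=H_j$ for $j=1,2,3$, which proves the existence claim. Moreover,
$$E[L\mid U,S=1]=aH_1+(v_0+v_1a)H_2=a+V(a)H_2=\Phi(\theta).$$
If $v_2=0$, then $H_1=H_3=1$, and the choice $h_1=h_3=1$ makes $\delta_1$ and $\delta_2$ identically zero. ∎

## Appendix D Proof of Theorem 4.1

**Part 1.** Choose $q_j$ to have conditional mean $Q_j$ given $U$ in the cohort where it is used. The three quantities $E[\partial_j\psi\mid U,W]/P(S=0\mid U)$ are
$$\omega(a-Q_1)-Q_2-bQ_3,$$
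$$\omega(v_0+v_1a+v_2aQ_1)+v_2bQ_2-(v_0+v_1b)Q_3,$$
$$Q_2+cQ_3.$$
Each is zero by (1).

**Part 2.** All products are integrable, because the second moments of the outcomes given $(W,Z,S)$ are bounded. If $h^*$ solves (2), the correction terms have mean zero and Theorem 3.4 applies. If $q^*$ solves (3), then $E\psi(h^*,q^*)$ does not depend on $h^*$, so we may replace $h^*$ by $h$.

**Part 3.** Condition on the training folds. By Part 2, the bias of $\psi(\hat h,\hat q)$ is the mean of
$$\psi(\hat h,\hat q)-\psi(h,\hat q)-\psi(\hat h,q)+\psi(h,q).$$
This expression is bilinear in $\hat h-h$ and $\hat q-q$. By Cauchy–Schwarz, its mean is $O(\|\hat h-h\|\,\|\hat q-q\|)=o_P(n^{-1/2})$.

Also $\|\psi(\hat h,\hat q)-\psi(h,q)\|=o_P(1)$. By Chebyshev's inequality, the centered average of this difference over each fold is $o_P(n^{-1/2})$. Hence
$$\hat\tau-\tau=E_n[\psi(h,q)-S\tau]/E_n[S]+o_P(n^{-1/2}),$$
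and the central limit theorem applies. ∎

## Appendix E Proof of Theorem 5.1

### E.1 Upper Bounds

Take two models with the same observed law.

**Design I.** An EC bridge $q$ for $\omega$ in the first model solves $E[(1-S)q(Z)-S\mid W]=0$. This equation involves only the observed law. By completeness, $q$ is a bridge for $\omega$ in the second model too, as in [13]. In both models,
$$E[(1-S)q(Z)(Y_{\rm pre},Y_0)]=E[S(b,c)].$$
The models therefore share $\bar\theta=E[\theta\mid S=1]$. Each value of $\tau$ is within $\Delta_{\rm I}$ of $\ell(\bar\theta)$ for the best affine $\ell$, so $\rho_{\rm I}\le\Delta_{\rm I}$.

**Designs II and III.** We use the recursion of [10]. Let $\mathcal F$ consist of the monomials in $\theta$ of degree at most $m$. Suppose $h$ is a bridge for a monomial $\varphi$ in both models, and $h'$ is a bridge for $b\varphi$ in the first. Then
$$E[h'(W)-Y_{\rm pre}h(W)\mid Z,S=0]=0.$$
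By completeness, $h'$ is a bridge for $b\varphi$ in the second model as well. The same argument multiplies by $c$ and, in Design III, by $a$. Starting from $h=1$, we obtain common bridges by induction.

The observed means $E[h(W)\mid S=1]$ and $E[Y_{\rm pre}h(W)\mid S=1]$ now show that the models agree on $E[p(\theta)\mid S=1]$ for the following $p$:

- in Design III, every polynomial of degree at most $m$;
- in Design II, every $p=p_0(b,c)+a\,p_1(b,c)$ with $p_0,p_1$ of degree at most $m$.

Thus $\rho_j(\mathcal F)\le\max_B|\Phi-p|$. Weierstrass approximation proves Part 3.

For Design II, use a fine partition of unity in $(b,c)$ to combine best affine approximations in $a$. By uniform continuity, this gives continuous $p_0,p_1$ with error at most $\Delta_{\rm II}+\varepsilon$. Approximating them by polynomials proves the upper bound in Part 2.

### E.2 Lower Bounds

We use the standard duality between approximation and moment matching [2, 3], and include its proof. Let $f$ be continuous on a box, at uniform distance $\Delta$ from the affine functions. We claim that there are points $x_1,\dots,x_k$ and probability vectors $\pi^\pm$ with
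$$\sum_u\pi_u^+x_u=\sum_u\pi_u^-x_u,\qquad \sum_u(\pi_u^+-\pi_u^-)f(x_u)\ge2\Delta.\tag{5}$$

Let $K$ be the convex hull of the graph of $f$, and let $y^*=\max\{y:(0,y)\in K-K\}$. For $y>y^*$, strictly separate $(0,y)$ from the compact convex set $K-K$. Since this set contains the origin, the separating functional can be normalized as $(x,z)\mapsto\xi^\top x+z$. Then $f(x)+\xi^\top x$ has oscillation at most $y$, so $2\Delta\le y$. Hence $y^*\ge2\Delta$, which gives (5).

Fix $\eta\in(0,1)$ and define
$$\Gamma^\pm(j,u)=\eta1\{u=j\}+(1-\eta)\pi_u^\pm,\qquad r_u^\pm(i)=1\{i=u\}-(1-\eta)\pi_i^\pm-\eta/k.$$
Then
$$\sum_i r_u^\pm(i)=0,\qquad \sum_u\Gamma^\pm(j,u)\,r_u^\pm(i)=\eta\,(1\{i=j\}-1/k).\tag{6}$$
For small $\kappa>0$, the matrices $\Gamma^\pm$ and $(1/k+\kappa r^\pm_u(i))_{u,i}$ are stochastic. Each is a positive multiple of the identity plus a matrix with equal rows, so each is invertible. In both constructions below, $S$ is a fair coin independent of $(U,W,Z)$.

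**Design I.** Apply (5) to $\Phi$ on $B$, and write $x_u=(a_u,b_u,c_u)$. Let $P_{u,1}$ be Bernoulli$(a_u)$, and let
$$P_{u,0}(y,y')=\tfrac14+(b_u-\tfrac12)(y-\tfrac12)+(c_u-\tfrac12)(y'-\tfrac12),\qquad y,y'\in\{0,1\}.$$
These laws are positive, have the required means, and are affine in $x_u$.

Let $Z$ be uniform on $\{1,\dots,k\}$, and draw $U$ from $\Gamma^\pm(Z,\cdot)$. Given $U=u$ and $S=s$, draw $W$ and the observed outcomes, independently of $Z$, from
$$J^\pm_{u,s}(w,y)=P_{u,s}(y)/k+\kappa\,r_u^\pm(w)\,\nu_s(y).$$
Here $\nu_s$ is uniform on the observed outcome values. For small $\kappa$, this is a positive probability law. Its outcome marginal is $P_{u,s}$, and its $W$ marginal is $1/k+\kappa r_u^\pm$ in both cohorts. Hence Assumptions 2.1–2.3 hold.

By (5) and (6), $\sum_u\Gamma^\pm(z,u)J^\pm_{u,s}$ does not depend on the sign. The observed laws therefore agree, even with $Z$ recorded in the RCT. However, $\tau^+-\tau^-\ge2(1-\eta)\Delta_{\rm I}$.

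**Design II.** Fix $(b,c)$ attaining $\Delta_{\rm II}$, and apply (5) to $\Phi(\cdot,b,c)$ to obtain points $a_u$. Let $W$ be uniform, and draw $U$ from $\Gamma^\pm(W,\cdot)$. Given $U=u$, independently draw $Z$ from $1/k+\kappa r_u^\pm$ and Bernoulli outcomes with means $a_u,b,c$. Assumptions 2.1–2.4 hold.

The law of $(W,Z)$ is common to both signs by (6), and the EC outcomes are independent of $(W,Z)$. In the RCT,
$$E[Y_{\rm pre}\mid W=w,S=1]=\eta a_w+(1-\eta)\sum_u\pi_u^\pm a_u,$$
which is common to both signs by (5). However, $\tau^+-\tau^-\ge2(1-\eta)\Delta_{\rm II}$.

All these models have bridges for every $\varphi$. Letting $\eta\to0$ completes the proof. ∎

## Appendix F Proof of Theorem 5.2

We use the familiar freedom to remix the components of a mixture [7]. The parameters are $p(s,u,z)=P(S=s,U=u,Z=z)$, the law of $W$ given $U$, and the observed outcome laws given $(W,U,S)$. Outside a null set, all these probabilities are positive and the proxy matrices have full rank.

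Let $J_{u,s}$ be the joint law of $W$ and the observed outcomes given $U=u,S=s$. Make the replacements
$$J_{1,s}\to(1-\varepsilon)J_{1,s}+\varepsilon J_{2,s},\qquad p(s,1,z)\to\frac{p(s,1,z)}{1-\varepsilon},\qquad p(s,2,z)\to p(s,2,z)-\frac{\varepsilon\,p(s,1,z)}{1-\varepsilon}.$$
The observed law is unchanged, and all assumptions persist for small $\varepsilon\ge0$. The mean vector $\theta_1$ becomes $(1-\varepsilon)\theta_1+\varepsilon\theta_2\in B$. Consequently,
$$\frac{d\tau}{d\varepsilon}\Big|_{0}=P(U=1\mid S=1)\,\big\{\Phi(\theta_1)+\nabla\Phi(\theta_1)^\top(\theta_2-\theta_1)-\Phi(\theta_2)\big\}.$$

The expression in braces is analytic on $B\times B$. It is not identically zero because $\Phi$ is not affine, so its zero set is null. With the other parameters fixed, $(\theta_1,\theta_2)$ is a full-rank affine function of the outcome probabilities. By Fubini's theorem, the derivative is nonzero for almost every model. ∎

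## Appendix G Proof of Theorem 5.3

We first choose two latent laws that disagree on $\Phi$. We then build complete proxies that carry the required bridges and cannot distinguish these laws.

On a box $B'$, call a rational function *regular* if it has a denominator with no zero in $B'$. Call a finite list $f_1,\dots,f_n\in C(B')$ *free* if $\sum_iR_if_i=0$ with regular $R_i$ forces every $R_i=0$. Call it *$\mathcal R$-free* if this holds for coefficients in a given linear space $\mathcal R$ of regular functions.

### G.1 An Extension Lemma

**Lemma G.1.** *Let $\mu^\pm$ have positive continuous densities on $B'$. Let $\mathcal R$ be a finite-dimensional space of regular functions, and let $\Lambda$ be a finite $\mathcal R$-free list. Suppose two sublists $(e_i)$ and $(\tilde e_j)$ of $\Lambda$ satisfy $\mu^+(Re_i\tilde e_j)=\mu^-(Re_i\tilde e_j)$ for all $R\in\mathcal R$ and all $i,j$.*

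*Then these sublists extend to infinite sequences $(e_i^\pm)$ and $(\tilde e_j^\pm)$ such that*
$$\mu^+(R\,e_i^+\tilde e_j^+)=\mu^-(R\,e_i^-\tilde e_j^-)\qquad\text{for all }R\in\mathcal R\text{ and all }i,j.\tag{7}$$
*Each of the four sequences contains $\Lambda$, is dense in $C(B')$, and has $\mathcal R$-free initial segments.*

*Proof.* Let $R_1,\dots,R_r$ be a basis of $\mathcal R$.

*Perturbation.* Take an $\mathcal R$-free list $(f_i)$, a function $f\in C(B')$, and finitely many linear functionals. We claim that some $\zeta$ is annihilated by these functionals and has the following property: appending $f+t\zeta$ keeps the list $\mathcal R$-free for all but finitely many $t$.

Let $T=\operatorname{span}\{R_lf_i\}$. Since $T$ is finite-dimensional, there is a finite set of points on which no nonzero member of $T$ vanishes identically. Choose a continuous $\zeta\ne0$ that vanishes at these points and is annihilated by the functionals. This is possible because $C(B')$ is infinite-dimensional.

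If $R\zeta\in T$, then $R\zeta=0$. The rational function $R$ then vanishes on an open set, so $R=0$. Thus the functions $R_l\zeta$ are independent modulo $T$.

Choose functionals $\lambda_m$ that vanish on $T$ and satisfy $\lambda_m(R_l\zeta)=1\{l=m\}$. The determinant of $[\lambda_m(R_l(f+t\zeta))]$ is a monic polynomial in $t$. The claim holds away from its roots.

*Extension.* We proceed back and forth, maintaining four finite lists that satisfy (7). We also require each list, together with the members of $\Lambda$ not yet placed in it, to be $\mathcal R$-free.

Suppose we append $f$ to $(e_i^+)$ in a way that preserves this last requirement. The functions $R_l\tilde e_j^-$ are linearly independent in $L_2(\mu^-)$. Hence some $f'$ in their span solves
$$\mu^-(R_lf'\tilde e_j^-)=\mu^+(R_lf\tilde e_j^+)\qquad\text{for all }l,j.$$
Perturb $f'$ in a direction orthogonal to every $R_l\tilde e_j^-$, so that appending it to $(e_i^-)$ preserves the freeness requirement there. Both invariants now hold again. By symmetry, we can start such a step from any of the four lists.

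First append the missing members of $\Lambda$ to each list. Next, let $(p_n)$ be dense in $C(B')$. At stage $n$, use the perturbation claim to append to each list a function within $1/n$ of $p_n$. The resulting sequences have the stated properties. ∎

### G.2 Proof of Part 1

**Step 1: Reduce the bridge conditions to a free list.** Start on $B$ with the list consisting of $1$ and the functions $\varphi(\cdot,1)$, $\varphi\in\mathcal F$. If the list is not free, some relation gives a nonzero coefficient to a member other than the initial $1$. Shrink the box so that this coefficient has no zero. That member is then a combination of the others with regular coefficients, and we delete it.

After finitely many repetitions, we obtain a box $B'$ and a free list $\Lambda$ containing $1$. Every $\varphi(\cdot,1)$ is a combination of members of $\Lambda$ with regular coefficients. Let $\mathcal R_0$ be the span of $1$ and these finitely many coefficients. Define
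$$\mathcal R=\operatorname{span}\big\{RR'y:\ R,R'\in\mathcal R_0,\ y\in\{1,a,b,c,bc\}\big\}.$$

**Step 2: Choose the latent laws.** By Lemma 3.2, $\Phi\notin\mathcal R$. Let $\mu^-$ be uniform on $B'$. Let $\chi\ne0$ be the residual of $\Phi$ after projection onto $\mathcal R$ in $L_2(\mu^-)$, and set
$$d\mu^+=\big\{1+\chi/(2\|\chi\|_\infty)\big\}\,d\mu^-.$$
Since $1\in\mathcal R$, this is a probability law with positive continuous density. The two laws agree on $\mathcal R$, and $\mu^+(\Phi)>\mu^-(\Phi)$. Apply Lemma G.1 with both initial sublists equal to $(1)$.

**Step 3: Build the proxies.** Fix a basis of $\mathcal R_0$ containing $1$. Enumerate the products $Re_i^\pm$, with $R$ in this basis, as $1,f_1^\pm,f_2^\pm,\dots$. Use the same order for both signs. For each sign, these functions are linearly independent.

Choose $\varepsilon_n,d_n>0$ recursively so that, for both signs and all real $x_0,\dots,x_n$,
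$$\varepsilon_n\|f_n^\pm\|_\infty\le2^{-n}\min(1,d_1,\dots,d_{n-1}),\qquad \Big\|x_0+\sum_{j=1}^n x_j\varepsilon_jf_j^\pm\Big\|_\infty\ge d_n\max_{0\le j\le n}|x_j|.\tag{8}$$

In model $\pm$, let $U\sim\mu^\pm$ and $\theta=U$. Let $S$ be an independent fair coin, so that $\omega=1$. Define
$$P(W=n\mid U=u)=2^{-n-1}\{1+\varepsilon_nf_n^\pm(u)\},\qquad n\ge1,$$
and give the remaining probability, which is at least $1/4$, to $W=0$. Define $Z$ in the same way from $(\tilde e_j^\pm)$. Draw Bernoulli outcomes with means $a,b,c,\Phi$. Make all draws independent given $(U,S)$. Assumptions 2.1, 2.2 and 2.4 hold by construction.

**Step 4: Verify bridges and completeness.** The bounded function $(2^{n+1}1\{W=n\}-1)/\varepsilon_n$ has conditional mean $f_n^\pm(U)$. By Step 1, each $\varphi(\cdot,1)$ is a finite linear combination of $1$ and the $f_n^\pm$. It therefore has a bounded bridge.

If $E[v(U)\mid W]=0$, then $\mu^\pm(ve_i^\pm)=0$ for every $i$. Density of $(e_i^\pm)$ gives $v=0$.

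For uniqueness, suppose $h$ is integrable and $E[h(W)\mid U]=0$. The numbers $x_n=2^{-n-1}\{h(n)-h(0)\}$, $n\ge1$, are summable. With $x_0=h(0)+\sum_{n\ge1}x_n$, we have $x_0+\sum_{n\ge1}x_n\varepsilon_nf_n^\pm=0$. Splitting the series at $n$ and using (8) gives
$$\max_{j\le n}|x_j|\le2^{-n}\sup_j|x_j|\qquad\text{for every }n.$$
Thus every $x_j$ is zero, and $h=0$.

The same arguments apply to $Z$ in either cohort. Hence Assumption 2.3 and all the bridge conditions hold.

**Step 5: Compare the observed laws.** Each observed cell probability with $W,Z\ge1$ is a finite linear combination of terms
$$\mu^\pm(RR'y\,e_i^\pm\tilde e_j^\pm),\qquad R,R'\in\mathcal R_0,\quad y\in\{1,a,b,c,bc\}.$$
The coefficients do not depend on the sign, and the terms agree by (7). The same is true of the marginal probabilities that omit one or both proxies. Cells with $W=0$ or $Z=0$ then agree by subtraction.

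The two models therefore have the same observed law, while
$$\tau^+=\mu^+(\Phi)>\mu^-(\Phi)=\tau^-.$$

### G.3 Proof of Part 2

Take $U=(b,c)$ and $a=\alpha(b)=a_0+\varepsilon\exp(b)$. Choose $a_0$ and $\varepsilon>0$ so that $\theta\in B$. The exponential function is transcendental over the rational functions of $(b,c)$, so $(1,\alpha)$ is free on every rectangle.

Run Step 1 in the variables $(b,c)$, starting from $1$, $\alpha$ and the functions $\varphi(\alpha(b),b,c,1)$. Every nontrivial relation involves a member other than $1$ and $\alpha$, so we need never delete those two. Define $\mathcal R$ using $y\in\{1,b,c,bc\}$.

Suppose that $\Phi(\alpha,b,c)=R+\alpha R'$ for some $R,R'\in\mathcal R$. Since $\Phi$ is rational, transcendence gives $\Phi(a,b,c)=R+aR'$ identically. This contradicts Lemma 3.2, because $V$ has degree two.

Step 2 therefore gives laws $\mu^\pm$ that agree on $\mathcal R+\alpha\mathcal R$ and disagree on $\Phi(\alpha,b,c)$. Apply Lemma G.1 with initial sublists $(1)$ and $(1,\alpha)$, and carry out Steps 3 and 4.

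The EC laws agree as in Step 5. Since $Z$ is unrecorded in the RCT, the observed RCT law involves only $\mu^\pm(Re_i^\pm)$ and $\mu^\pm(Re_i^\pm\alpha)$ with $R\in\mathcal R_0$. These agree by (7). The observed laws thus coincide, and $\tau^+\ne\tau^-$. ∎
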